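# An Approximation Scheme for Capacitated Vehicle Routing in Fixed Dimension with Splittable Demand and Any Number of Disjoint Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-depot Capacitated Vehicle Routing Problem with splittable demand and $p$ disjoint time windows, where the windows prescribe the order of service and travel takes no time. For $n$ customers in the Euclidean plane and capacity $q$, Khachay and Ogorodnikov found a $(1+\varepsilon)$-approximate solution in polynomial time when $\max\{p,q\}\le 2^{\log^\delta n}$, with $\delta=O(\varepsilon)$. We remove the restriction on $p$ and make $\delta$ independent of $\varepsilon$. Our scheme is deterministic and works in $\mathbb R^k$ and in metrics of doubling dimension $k$, for any fixed $k\ge1$. For any number of windows, it is an Efficient Polynomial Time Approximation Scheme (EPTAS) when $q\le 2^{\log^\delta n}$ with fixed $\delta<1/(4k+5)$. If the demands are polynomially bounded, it runs in quasi-polynomial time for all $p$ and $q$.

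**Keywords:** Capacitated vehicle routing · Time windows · Splittable demand · Approximation scheme · Doubling dimension

## 1 Introduction

In the Capacitated Vehicle Routing Problem (CVRP) [4], vehicles of capacity $q$ leave a depot, supply a set of customers and return. The total distance is to be minimized. In the variant with time windows (CVRPTW), each customer also specifies when it must be served. We use the model of [9–11]: there are $p$ pairwise disjoint windows, and a route has to visit its customers in the order of their windows. As in [11], demands are positive integers and may be split between routes.

For $n$ customers in the Euclidean plane, Khachay and Ogorodnikov [11] obtained a $(1+\varepsilon)$-approximation in polynomial time under the condition $\max\{p,q\}\le2^{\log^\delta n}$, where $\delta=O(\varepsilon)$. Their scheme is an EPTAS when both $p$ and $q$ are fixed. The condition excludes $p=n^{0.01}$ windows even for vehicles of constant capacity. To our knowledge, every earlier polynomial time scheme for this problem restricts $p$.

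**Our Contribution.** Let the customers lie in $\mathbb R^k$ or in a metric space of doubling dimension $k$, where $k\ge1$ is fixed. Let $N=\sum_x\lceil d(x)/q\rceil$, where $d(x)$ is the demand of customer $x$. We give a deterministic algorithm that finds a $(1+\varepsilon)$-approximate solution in time
$$O\Big(n\log n+2^{\gamma\log^{4k+5}(2q)}\log(2N)\Big),$$
where $\gamma$ and the hidden constant depend only on $\varepsilon$ and $k$. This improves the main result of [11] in four respects.

- The number of windows is arbitrary and does not enter the time bound.
- The running time is polynomial for $q\le2^{\log^\delta n}$ with any fixed $\delta<1/(4k+5)$, however small $\varepsilon$ is. In the plane, any $\delta<1/13$ will do.
- The scheme is an EPTAS on this whole range.
- The dimension is any constant. The extension to higher dimensions was left open in [11].

For polynomially bounded demands and unrestricted $p$ and $q$, the algorithm is a Quasi-Polynomial Time Approximation Scheme (QPTAS). The constant $\gamma$ is very large, so the result is a theoretical one.

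Sections 2 and 3 review earlier work and define the problem. Section 4 outlines the scheme and Sect. 5 collects three tools. The accuracy bound is proved in Sect. 6 and the time bound in Sect. 7. Section 8 lists open questions.

## 2 Related Work

For the planar CVRP with unit demand, polynomial time schemes were given by Haimovich and Rinnooy Kan [7] for $q=o(\log\log n)$ and by Asano et al. [3] for $q=O(\log n/\log\log n)$. Das and Mathieu [5] built a QPTAS for arbitrary $q$ on the method of Arora [2]. Adamaszek, Czumaj and Lingas [1] combined it with a reduction to small instances and reached $q\le2^{\log^\delta n}$ with $\delta=\delta(\varepsilon)$.

More recently, Jayaprakash and Salavatipour [8] gave a QPTAS in doubling metrics, and Sitters [12] achieved time $n^{f(\varepsilon)\log\log n}$ in the plane. These results concern the case $p=1$, for which our QPTAS is no improvement.

With time windows, Song, Huang and Du [14] gave a QPTAS for unit demand in the plane, later extended to several depots [13]. Its running time on $n$ customers, as quoted in [11], is $n^{\log^{O(1/\varepsilon)}n}$. Polynomial time schemes were obtained for $\max\{p,q\}=o(\log\log n)$ [9] and for $p^3q^4=O(\log n)$ [10]. The closest result to ours is [11], which combines [1] with [14]. There, both the ring decomposition and the size of the subinstances depend on $p$.

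We borrow several ideas. The white and gray rings and the reduction of demand come from [1] and were used with time windows in [11]. Grouping routes by a sequence of anchor points, with one capacity constraint per group, is due to Sitters [12]. Adding a random sample of duplicate routes to absorb rounding errors is due to Jayaprakash and Salavatipour [8]. Shifting a sorted list goes back to linear grouping in bin packing [6]. Portals and hierarchical partitions follow Arora [2] and Talwar [15].

The new ingredients are the merging of windows (Lemma 5), the synchronization and balancing of routes (Lemmas 6 and 7), and a joint decomposition of space and time (Lemma 8). We prove all the lemmas we use.

## 3 Problem Statement

An instance of the CVRPTW with splittable demand (CVRPTW-SD) consists of

- a depot $y$ and a set $X$ of $n$ customers, located at not necessarily distinct points of a space with metric $w$;
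- a positive integer demand $d(x)$ and a window $T(x)\in\{1,\dots,p\}$ for each $x\in X$;
- a positive integer capacity $q$, shared by an unlimited fleet.

A *route* is a sequence $y,x_1,\dots,x_s,y$ with $T(x_1)\le\dots\le T(x_s)$. It delivers a positive integer amount to each $x_i$, and at most $q$ in total. Its cost is its length. A repeated visit to a customer can always be removed by shortcutting. We seek routes of minimum total cost $\mathrm{OPT}$ that meet every demand. We write $r(x)=w(y,x)$ and discard unused windows, so $p\le n$.

Our only geometric assumption is that, for a fixed $k\ge1$ and all $0<\rho\le\ell$,
$$\operatorname{diam}S\le\ell\ \text{ and }\ w(u,v)\ge\rho\text{ for all distinct }u,v\in S\quad\Longrightarrow\quad|S|\le(4\ell/\rho)^k.\tag{1}$$
In $\mathbb R^k$ this follows by comparing volumes. In doubling dimension $k$ it follows by covering $S$ with balls of radius less than $\rho/2$. A *$\rho$-net* of a set is a maximal subset with pairwise distances at least $\rho$. Every point of the set is within $\rho$ of the net.

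Arithmetic operations (including rounding), comparisons and distance evaluations take unit time. Identical routes are output once, with their multiplicity. We assume that $1/\varepsilon$ is an integer and $\varepsilon\le1/4$. In accuracy bounds, $O(\varepsilon)$ hides an absolute constant. Elsewhere, $O(\cdot)$ hides constants depending only on $\varepsilon$ and $k$.

## 4 Main Idea

The scheme has five stages.

**Preprocessing.** Customers very close to the depot are served separately.

**Decomposition.** The others are split into subinstances in which all distances to the depot agree up to a constant factor.

**Rounding.** In each subinstance we round the locations and merge consecutive windows. This leaves $(2q)^{O(1)}$ units of demand. The order violations caused by merging can be repaired cheaply.

**Tracks.** A near-optimal solution can be arranged into a constant number of groups. The routes of a group pass the same anchor points at the same times. It then suffices to bound the average load in each group.

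**Boxes.** We cut space and time recursively into boxes, so that routes enter and leave each box at only polylogarithmically many pairs (point, window). A dynamic program then finds a good solution.

The last stage is the main difficulty, since routes may cross a spatial boundary in many different windows. We cut time whenever the activity in a region has become comparable to the number of vehicles in it, and the activity pays for the cut. Between two cuts, the vehicles that stay in the region outnumber the crossings. A few spare vehicles can therefore wait at the portals and take over the routes of those whose crossings we postpone.

## 5 Preliminaries

Clearly $\mathrm{OPT}\ge2\max_xr(x)$. If $r(x)\ge1$ for all $x$, then each route costs at least 2. In that case a solution of cost $F$ has at most $F/2$ routes, and
$$\mathrm{OPT}\ge 2D/q,\qquad\text{where }D=\textstyle\sum_xd(x).\tag{2}$$
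For $Y\subseteq X$, let $\mathrm{OPT}(Y)$ be the optimum of the instance restricted to $Y$.

**Lemma 1.** *Let $Y_1,Y_2,\dots\subseteq X$ be disjoint sets such that $r(x)\le\varepsilon r(x')$ whenever $x\in Y_i$, $x'\in Y_j$ and $i<j$. Then $\sum_i\mathrm{OPT}(Y_i)\le(1+4\varepsilon)\mathrm{OPT}$.*

*Proof.* Take an optimal solution and shortcut all customers outside these sets. An edge between $x\in Y_i$ and $x'\in Y_j$, $i<j$, has length at least $r(x')-r(x)\ge r(x)/(2\varepsilon)$. Replacing it by a detour through $y$ adds at most $2r(x)\le4\varepsilon w(x,x')$. After all such replacements, each route is feasible and serves a single set. □

The next lemma adapts an argument of [1]; compare [11, Lemma 4].

**Lemma 2.** *Some optimal solution contains, for every customer $x$, at least $\max\{0,\lfloor d(x)/q\rfloor-n\}$ routes that deliver $q$ units to $x$ alone. After their removal, each remaining demand is less than $(n+1)q$.*

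*Proof.* Consider the bipartite graph that joins routes to the customers they serve. Choose an optimal solution for which it has the fewest edges. If it had a cycle, we could alternately increase and decrease the deliveries along the cycle until one vanished, and then shortcut. This would preserve loads, demands and the order of windows. So the graph is a forest.

Root each tree at a customer. Every route with two or more customers has a child, so there are at most $n$ such routes. Hence at least $d(x)-nq$ units reach $x$ on routes that serve only $x$. Repack these routes so that all but at most one are full. □

**Lemma 3.** *Let $V$ be a finite set of points, $\ell>0$, and $\kappa=8\cdot16^k$. One can compute in polynomial time a family of at most $|V|^2+1$ ordered partitions of $V$ with the following properties.*

1. *All parts have diameter at most $\ell$, and a set of diameter at most $16\ell$ meets at most $272^k$ parts of each partition.*
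2. *For any multiset of pairs of points with total distance $F$, some partition of the family separates at most $\kappa F/\ell$ pairs.*

*Proof.* Fix an ordered $(\ell/4)$-net of $V$, and call its points centers. For $\varrho\in[\ell/4,\ell/2]$, assign each point to the first center within distance $\varrho$. At most $|V|^2+1$ partitions arise in this way. The centers of the parts that meet a set of diameter $16\ell$ form a set of diameter at most $17\ell$, so (1) gives the first claim.

Now choose $\varrho$ uniformly at random. Points $u,v$ can be separated only if $\varrho$ lies between $w(z,u)$ and $w(z,v)$ for a center $z$ within $\ell/2$ of $u$ or $v$. There are at most $2\cdot16^k$ such centers, and each contributes probability at most $4w(u,v)/\ell$. Averaging gives the second claim. □

## 6 Approximation Scheme

### 6.1 Instance Preprocessing

As in [11], put $r_{\max}=\max_x r(x)$ and $\rho=\varepsilon r_{\max}/N$. Serve each customer with $r(x)\le\rho$ by $\lceil d(x)/q\rceil$ routes of its own. This costs at most $2\rho N\le\varepsilon\,\mathrm{OPT}$.

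### 6.2 Instance Decomposition

The remaining customers lie in $O(\log 2N)$ rings
$$Y_i=\{x:\rho\varepsilon^{-i}<r(x)\le\rho\varepsilon^{-i-1}\},\qquad i\ge0.$$
For an offset $i_0\in\{0,\dots,1/\varepsilon-1\}$, call $Y_i$ *gray* if $i\equiv i_0\pmod{1/\varepsilon}$, and *white* otherwise. Each gray ring is a subinstance, and so is the union of each maximal run of white rings.

**Lemma 4.** *For some offset, the optima of the subinstances sum to at most $(1+8\varepsilon)\mathrm{OPT}$.*

*Proof.* By Lemma 1, the white subinstances contribute at most $(1+4\varepsilon)\mathrm{OPT}$ for every offset. Applying Lemma 1 to the even rings and to the odd rings gives $\sum_i\mathrm{OPT}(Y_i)\le2(1+4\varepsilon)\mathrm{OPT}\le4\,\mathrm{OPT}$. Each ring is gray for exactly one offset. So for some offset the gray rings contribute at most $4\varepsilon\,\mathrm{OPT}$. □

The algorithm tries all offsets and treats subinstances of both colors alike. After scaling, each subinstance satisfies
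$$1\le r(x)\le L:=\varepsilon^{-1/\varepsilon},$$
so all its distances are at most $2L$.

### 6.3 Rounding

Fix a subinstance, with total demand $D$ and optimum $\mathrm{OPT}$.

First choose a set $V_0$ of customer locations, with pairwise distances at least $\varepsilon/(2q)$, such that every customer is within $\varepsilon/q$ of $V_0$. By (1), $\sigma:=|V_0|\le(16Lq/\varepsilon)^k$. Move each customer to a point of $V_0$ within distance $\varepsilon/q$. A solution makes at most $D$ deliveries, so by (2) its cost changes by at most $2\varepsilon D/q\le\varepsilon\,\mathrm{OPT}$.

Next put $H=\lceil L\sigma q^2/\varepsilon\rceil$ and list the $D$ units of demand in order of their windows. Each window containing a unit numbered $\lceil iD/H\rceil$, $1\le i\le H$, forms a *block* by itself. Each maximal run of other windows also forms a block. There are at most $2H$ blocks, and a block of several windows contains at most $b:=\lfloor D/H\rfloor$ units.

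In the *merged instance* the blocks serve as windows. All demand at one location in one block forms a single customer, called a *slot*. There are $n'\le2\sigma H$ slots. Remove the full routes given by Lemma 2, and regard each remaining unit as a customer of demand one. We call the result the *kernel*. It has at most $n'(n'+1)q=(2q)^{O(1)}$ customers.

**Lemma 5.** *An $\alpha$-approximate solution of the kernel yields a solution of the subinstance of cost at most $(\alpha(1+\varepsilon)+2\varepsilon)\mathrm{OPT}$.*

*Proof.* Merging windows only relaxes the constraints, so the merged instance has optimum at most $(1+\varepsilon)\mathrm{OPT}$. By Lemma 2, the kernel solution and the removed routes together cost at most $\alpha(1+\varepsilon)\mathrm{OPT}$. It remains to restore the true windows and locations.

In each slot, identify the kernel customers with the earliest actual units. Cut the other units, in order of their windows, into groups of $q$, one for each removed route. Such a route stays at one location and can serve its group in the correct order.

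Give each unit of the kernel an *index*, namely its position on its route. Fix $i\in\{2,\dots,q\}$ and $v\in V_0$. Call the units of index $i$ at $v$ *heads*, and their predecessors *tails*. Let $t_1\le t_2\le\cdots$ be the true windows of the tails and $t'_1\le t'_2\le\cdots$ those of the heads. The routes match tails to heads in the order of blocks, so the block of $t_j$ is no later than that of $t'_j$.

We claim that $t_j\le t'_{j+b}$ whenever both are defined. Otherwise $t'_j\le t'_{j+b}<t_j$, and these windows all lie in one block. That block would contain several windows and $b+1$ heads, which is impossible.

Link tail $j$ to head $j+b$. All heads are at $v$, so a linked tail keeps the length of its outgoing edge. Send the at most $b$ unlinked tails to the depot, and start new routes at the at most $b$ unlinked heads. This costs at most $2Lb$.

Do this for all pairs $(i,v)$. The new routes respect the true windows. Indices increase along each of them, so each carries at most $q$ units. The added cost is at most $2L\sigma qD/H\le2\varepsilon D/q\le\varepsilon\,\mathrm{OPT}$. Moving the customers back costs at most another $\varepsilon\,\mathrm{OPT}$. □

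### 6.4 Tracks and Plans

Until Theorem 1, the customers, the windows $1,\dots,p$ and $\mathrm{OPT}$ are those of a kernel. Put $V=V_0\cup\{y\}$. Choose an integer $\nu\ge2$ with $\nu=(2q)^{O(1)}$ such that $|V|$, $p$ and the number of customers are at most $\nu$, and distinct points of $V$ are at distance at least $1/\nu$.

A *leg* $c$ consists of two points $a_c,a'_c\in V$ and an interval $[s_c,e_c]$ of windows. A customer is *eligible* for $c$ if it lies within $2\varepsilon$ of $a_c$ and its window is in $[s_c,e_c]$. A *$c$-path* goes from $a_c$ to $a'_c$ through a possibly empty sequence of eligible customers, in nondecreasing order of windows.

A *track* is a sequence of at least two legs. The first starts at $y$ and the last ends at $y$. Consecutive legs $c,c'$ satisfy $a'_c=a_{c'}\in V_0$ and $e_c\le s_{c'}$.

A *plan* consists of a list of tracks, a multiplicity $m_\tau\ge1$ for each track $\tau$, and exactly $m_\tau$ $c$-paths for each leg $c$ of $\tau$. Legs in different positions of the list count as different. We require that

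- every customer is served by exactly one path;
- the paths of each track $\tau$ serve at most $qm_\tau$ customers in total.

The cost $F$ of a plan is the total length of its paths. Note that $\sum_\tau m_\tau\le F/2$.

**Lemma 6.** *A plan of cost $F$ can be converted, in time polynomial in its size, into a feasible solution of cost at most $(1+4\varepsilon)F$.*

*Proof.* For each track $\tau$, concatenate its paths into $m_\tau$ routes, which may be overloaded. Rank the customers of $\tau$ by leg and then by window, breaking ties consistently with the order on each path. Ranks increase along every route.

If a route $R$ has more than $q$ customers, another route $R'$ of $\tau$ has fewer than $q$. Consider exchanging the customers of rank greater than $j$ between $R$ and $R'$. As $j$ runs from 0 to the largest rank, the resulting load of $R$ passes from that of $R'$ to that of $R$ in steps of at most one. Choose $j$ for which it equals $q$. Ranks still increase along both routes, so the windows are respected.

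Let $c$ be the leg of the customer of rank $j$. In earlier legs nothing changes, and in later legs whole paths are exchanged. In leg $c$, two paths exchange their continuations after points $u,u'$ within $2\varepsilon$ of $a_c$. So the cost grows by at most $2w(u,u')\le8\varepsilon$.

A route with exactly $q$ customers is never changed again. Hence at most $\sum_\tau m_\tau\le F/2$ exchanges are needed. Finally, shortcut the endpoints of the legs. □

**Lemma 7.** *There is a constant $C=C(\varepsilon,k)$ such that some plan with at most $C$ legs costs at most $(1+O(\varepsilon))\mathrm{OPT}$.*

*Proof.* Fix an $\varepsilon^2$-net of $V_0$, and call its $O(1)$ points *anchors*. Cut each optimal route greedily into *pieces*: a piece consists of a customer and all later customers within distance $\varepsilon$ of it along the route. There are at most $\mathrm{OPT}/2+\mathrm{OPT}/\varepsilon\le2\,\mathrm{OPT}/\varepsilon$ pieces.

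Before each piece, insert an anchor within $\varepsilon^2$ of its first customer. This costs at most $4\varepsilon\,\mathrm{OPT}$, and the whole piece lies within $2\varepsilon$ of its anchor. Then split each route, by a detour through $y$, after every $J=\lceil L/\varepsilon^2\rceil$ pieces. Each split costs at most $2L$, for another $4\varepsilon\,\mathrm{OPT}$ in total. The cost is now $F_1\le(1+8\varepsilon)\mathrm{OPT}$.

Let $t_i(R)$ be the window of the first customer in piece $i$ of route $R$. The route defines a track. Its first leg goes from $y$ to the first anchor and has the interval $[1,1]$. Each further leg carries one piece, and their intervals are $[1,t_2(R)],[t_2(R),t_3(R)],\dots$, the last ending at $p$. Thus we have a plan with at most $(J+1)F_1/2$ legs. This proves the lemma when $\mathrm{OPT}$ is at most any given constant.

For large $\mathrm{OPT}$ we synchronize the routes. Put $\theta=\varepsilon/(L(J+1))$. The *type* of a route records its sequence of anchors and the numbers $\lceil Jn_i/(\theta q)\rceil$, where $n_i$ is the size of piece $i$. There are $O(1)$ types. Any collection of pieces from routes of one type, with at most one piece for each $i$, contains at most $(1+\theta)q$ customers.

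Consider a type with $m$ routes and put $b=\lceil\varepsilon m/(LJ)\rceil$. For each piece number $i\ge2$ separately, sort these routes as $R_1,\dots,R_m$ by $t_i$. For $j\le m-b$, continue piece $i-1$ of $R_j$ with piece $i$ of $R_{j+b}$. This junction passes through the same anchor as before. Assign it the window $t_i(R_{j'})$, where $j'$ is the multiple of $b$ in $(j,j+b]$. This window is no earlier than any window of the first piece and no later than any window of the second. It takes at most $m/b\le LJ/\varepsilon$ values.

Connect the $b$ pieces left without a successor, and the $b$ left without a predecessor, to the depot. This costs at most $2Lb$. Summed over all $i$ and all types, the increase is at most $\varepsilon F_1+O(1)$. Let $F_2$ be the new cost.

Each new route defines a track, with the assigned junction windows in place of the $t_i$. This track is determined by the type, the first and last piece numbers, and the junction windows. So only $O(1)$ distinct tracks occur.

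To a track followed by $m$ routes, add $\lceil\theta m\rceil$ empty routes. The average load on the track is then at most $q$. An empty route costs at most $2L(J+1)$, so these additions cost at most $\varepsilon F_2+O(1)$.

We obtain a plan with $O(1)$ legs and cost at most $(1+O(\varepsilon))\mathrm{OPT}+c_0$, where $c_0=c_0(\varepsilon,k)$. Use this plan if $\mathrm{OPT}\ge c_0/\varepsilon$, and the unsynchronized plan otherwise. □

### 6.5 Decomposition of Space and Time

Consider the digraph on the *nodes* $V\times\{1,\dots,p\}$ with three kinds of arcs:

- *moves* $(u,t)\to(v,t)$, $u\ne v$, of length $w(u,v)$;
- *waits* $(v,t)\to(v,t+1)$, of length zero;
- for each customer, a *loop* of length zero at its location and window. Using the loop means serving the customer.

A *$c$-walk* runs from a node $(u,1)$ to a node $(v,p)$ and serves only customers eligible for $c$. Its cost is its length plus $w(a_c,u)+w(v,a'_c)$. Every $c$-path gives a $c$-walk of the same cost from $(a_c,1)$ to $(a'_c,p)$. Every $c$-walk shortcuts to a $c$-path of no greater cost. We may therefore form plans from walks.

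A *visit* to a set $B$ of nodes is a maximal subwalk inside $B$, possibly a single node. For a given plan, the *boundary* $\partial B$ is the set of first and last nodes of all visits to $B$. It is a set, so a node used by many visits counts once.

Put $\ell_j=2L\cdot16^{-j}$, and let $h=O(\log\nu)$ be the first index with $\ell_h<1/\nu$. A set $S\subseteq V$ is *admissible* if $S=V\cap Z_1\cap\dots\cap Z_j$ for some $0\le j\le h$, where each $Z_i$ is a union of consecutive parts of a partition from Lemma 3 with $\ell=\ell_i$. There are $\nu^{O(h)}$ admissible sets. A *box* is a set $S\times I$, where $S$ is nonempty and admissible and $I$ is an interval of windows.

A *box tree* is a binary tree of boxes. Its root is $V\times[1,p]$, its leaves are single nodes, and each inner box is the disjoint union of its two children.

**Lemma 8.** *There is a bound $P=O(\log^{2k+2}\nu)$ with the following property. For every plan with at most $C$ legs and cost $F$, there are a plan with the same tracks and cost at most $(1+\varepsilon)F$, and a box tree, such that $|\partial B|\le P$ for every box $B$ of the tree.*

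*Proof.* Set
$$\xi=\frac{\varepsilon}{1+2LC},\quad\eta=\frac{\xi}{10^4\kappa^2Ch},\quad\Pi=\Big(\frac{1088}{\eta}\Big)^k,\quad K=\Big\lceil\frac{\max\{4\Pi,\ 8(C+1)\ln(4\nu^4)\}}{\eta}\Big\rceil.$$
Then $4C\eta\le1$, $\Pi=O(\log^k\nu)$ and $K=O(\log^{k+1}\nu)$.

We work in stages $j=0,\dots,h$. At stage $j$ we have a plan and a partition of the nodes into boxes $S\times I$ with $\operatorname{diam}S\le\ell_j$, called *cells*. At stage 0 the root is the only cell, and every $c$-walk runs from $(a_c,1)$ to $(a'_c,p)$. Define
$$U_j=\text{cost}+4L\cdot(\text{number of walks}),\qquad W_j=\ell_j\cdot(\text{number of visits to cells}),$$
and put $Q_j=U_j+W_j$. Four steps lead from stage $j$ to stage $j+1$.

*Step 1: spare walks.* For a cell $B$ and windows $s<e$, say that a walk *resides* in $(B,s,e)$ if one of its visits to $B$ contains nodes of both windows. There are at most $\nu^4$ such triples. Give each walk a weight equal to its contribution to $Q_j$, and sample the walks independently with probability $\eta$.

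By Markov's inequality, the sampled weight is at most $2\eta Q_j$ with probability at least $1/2$. Suppose a triple has $z\ge K/(C+1)$ residents. By the Chernoff bound, fewer than $\eta z/2$ of them are sampled with probability at most $e^{-\eta z/8}\le1/(4\nu^4)$. Hence we can fix a sample of weight at most $2\eta Q_j$ that contains at least $\eta z/2$ residents of every such triple.

For each sampled walk and *each* leg $c$, add a copy of the walk without its loops, as a *spare* $c$-walk. All legs gain the same number of walks, so we still have a plan. A copy costs at most $4L$ more than its original, so its weight is at most twice as large. The new values $U',W'$ therefore satisfy
$$U'\le U_j+4C\eta Q_j,\qquad W'\le W_j+4C\eta Q_j,\qquad U'+W'\le2Q_j.\tag{3}$$
The new plan has the following property.

(∗) *If at least $K$ walks reside in $(B,s,e)$, then for every leg $c$ at least an $\eta/4$ fraction of them are spare $c$-walks.*

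Indeed, suppose there were $z$ residents before copying, and $z'$ were sampled. There are now at most $z+Cz'\le(C+1)z$, so $z\ge K/(C+1)$ and $z'\ge\eta z/2$. Thus $z+Cz'\le(2/\eta+C)z'\le4z'/\eta$.

*Step 2: cutting space.* By Lemma 3, choose a partition for $\ell_{j+1}$ that separates the ends of at most $\kappa U'/\ell_{j+1}$ moves, counted with multiplicity. In each cell $B=S\times I$, it splits $S$ into at most $272^k$ *parts*. Take an $\eta\ell_{j+1}$-net of each part, and call its points *portals*. By (1), the cell has at most $\Pi$ portals. Let $\pi(v)$ be a nearest portal in the part of $v$.

A *crossing* is a move inside a cell between different parts. The *events* of a cell are its crossings and the beginnings and ends of its visits, all counted with multiplicity. Each event takes place in a definite window. The total number $\bar E$ of events satisfies
$$\ell_j\bar E\le2W'+16\kappa U'\le32\kappa Q_j.\tag{4}$$
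Reroute every crossing $u\to v$ as $u\to\pi(u)\to\pi(v)\to v$, omitting moves from a point to itself. Only the middle move is now a crossing. This costs at most $4\eta\ell_j\bar E$.

*Step 3: cutting time.* For a cell $B=S\times I$, let $\omega(t)$ be the number of waits from $t$ to $t+1$ inside $B$. Split $I$ greedily into *epochs*. An epoch starting at $s$ ends at the first $e\ge s$ such that either $e$ is the last window of $I$, or at least $\omega(e)/2$ events of $B$ occur in $[s,e]$.

Over all cells, at most $2\bar E$ waits lead from one epoch of a cell to the next. Reroute each of them as
$$(v,e)\to(\pi(v),e)\to(\pi(v),e+1)\to(v,e+1).$$
This costs at most $4\eta\ell_j\bar E$ and creates no crossing.

*Step 4: postponing crossings.* Consider an epoch $[s,e]$ of a cell $B$. Let $E$ be the number of events of $B$ in windows $s,\dots,e-1$, and put $b=\lfloor E/K\rfloor$. List the crossings of $B$ in these windows in time order. Declare $s$, $e$ and the window of every $(b+1)$-th crossing to be *thresholds*. There are at most $K+2$ thresholds, and at most $b$ crossings lie strictly between two consecutive ones.

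Call a crossing *irregular* if its window is not a threshold. If $b=0$, there is none, and we leave the epoch unchanged. Suppose $b\ge1$, so that $s<e$.

The epoch did not end at $e-1$, so $\omega(e-1)>2E$. Of the visits that wait from $e-1$ to $e$, at most $E$ begin after window $s$. Hence more than $E\ge K$ walks reside in $(B,s,e)$. By (∗), for every leg $c$ these include at least $\eta E/4\ge\Pi b$ spare $c$-walks.

Reserve $b$ distinct such walks for each pair $(c,g)$, where $g$ is a portal of $B$. From each reserved walk, delete the part between its last node $(u,s)$ in window $s$ and its first node $(v,e)$ in window $e$. The deleted part serves no customer.

Fix $(c,g)$. Consider the remaining irregular crossings of $c$-walks in this epoch that end at $g$. Let $t_1\le\dots\le t_f$ be their windows, and let $t_i^+$ be the first threshold after $t_i$. Cut the walks at these crossings, and form two lists of $b+f$ fragments each.

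- *Arrivals.* First come the $b$ reserved fragments ending at nodes $(u,s)$, each extended by $u\to\pi(u)\to g$ in window $s$. Then, for $i=1,\dots,f$, comes the fragment preceding crossing $i$. It is extended by waiting until $t_i^+$ and making the crossing then.
- *Departures.* First, for $i=1,\dots,f$, comes the fragment following crossing $i$, which starts at $(g,t_i)$. Then come the $b$ reserved fragments starting at nodes $(v,e)$, each preceded by $g\to\pi(v)\to v$ in window $e$.

Join each arrival to the departure in the same position of the other list, by waiting at $g$. This is always possible. A reserved arrival occurs in window $s$, before all departures. The arrival of crossing $i$ is joined either to a reserved departure, in window $e\ge t_i^+$, or to the departure of crossing $i+b$. In the latter case $t_{i+b}>t_i^+$, since otherwise $b+1$ crossings would lie strictly between two consecutive thresholds.

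Make these cuts and joins simultaneously for all cells, epochs and pairs $(c,g)$. Every join leads from a fragment cut off in some window to a fragment that begins in a strictly later window. So no closed walk is formed. For each leg $c$, the fragments assemble into as many $c$-walks as before. Taken together, they have the same first nodes, last nodes and customers. We again have a plan, and every crossing now joins two portals at a threshold.

An epoch uses at most $C\Pi b\le C\eta E/4$ reservations. Each adds at most four moves of length at most $\ell_j$, of which at most two are crossings. Postponing a crossing costs nothing. So Step 4 costs at most $C\eta\ell_j\bar E$ and adds at most $\bar E$ crossings.

The cells of stage $j+1$ are the products of a part and an epoch of an old cell.

*Cost.* Steps 2–4 add at most $9C\eta\ell_j\bar E$ to the cost. By (3) and (4),
$$U_{j+1}\le U_j+300\kappa C\eta Q_j.$$
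Each visit to a new cell begins with a visit to an old cell, after a crossing, or after a wait between epochs. The old visits and old crossings number at most $\bar E$. There are at most $\bar E$ new crossings and $2\bar E$ waits between epochs. Thus, by (4),
$$W_{j+1}\le4\ell_{j+1}\bar E=\ell_j\bar E/4\le W'/2+4\kappa U'.$$

We show by induction that $U_j\le(1+j\xi/h)U_0$ and $W_j\le24\kappa U_0$. This holds for $j=0$, since $W_0\le U_0$. If it holds for $j<h$, then $Q_j\le26\kappa U_0$, so $300\kappa C\eta Q_j\le\xi U_0/h$. This gives the bound on $U_{j+1}$. By (3), it also gives $U'\le2U_0$ and $W'\le25\kappa U_0$. Hence $W_{j+1}\le24\kappa U_0$.

The number of walks never decreases, so the final cost is at most $F+\xi U_0$. Initially there are at most $CF/2$ walks, so $U_0\le(1+2LC)F$. The final cost is therefore at most $(1+\varepsilon)F$.

*Boundaries.* Step 1 adds only copies of existing walks. Steps 2–4 change only arcs inside cells, and they preserve the first and last nodes of walks. So the boundary of a union of current cells never changes afterwards.

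Build the subtree between a cell $B=S\times I$ and its new cells as follows. Split off the epochs one at a time, starting from the last. Within each epoch, split off the parts one at a time, starting from the last. All resulting sets are boxes.

Inside $B$, an arc between different new cells is either a crossing at a threshold or a wait between epochs. In both cases its ends are portals. So each resulting box has its boundary in the union of $\partial B$ and the set of nodes (portal, threshold) of one epoch. Thus a stage increases the bound on boundary sizes by at most $\Pi(K+2)$.

The root has at most $2C$ boundary nodes. A cell of stage $h$ has the form $\{v\}\times I$, because $\ell_h<1/\nu$. Split off its nodes one at a time, starting from the last window. Each resulting box has at most one boundary node outside the boundary of the cell. Hence we may take
$$P=2C+h\Pi(K+2)+1=O(\log^{2k+2}\nu).\qquad\square$$

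### 6.6 Approximate Algorithm for Subinstances

The sampling in Lemma 8 belongs only to the analysis. The algorithm searches over all boxes and does not need to know the tree.

Let $\mathcal P$ be the plan obtained from Lemmas 7 and 8. Since $\mathrm{OPT}\le2L\nu$, it has cost $O(\nu)$ and hence $O(\nu)$ walks. Each move has length at least $1/\nu$, and each walk has fewer than $\nu$ waits. So the total number of walks, moves and waits of $\mathcal P$ is at most some bound $\Lambda=O(\nu^2)$.

We enumerate all $\nu^{O(1)}$ lists of tracks with at most $C$ legs and run a dynamic program for each. A *state* $(B,\mu,\lambda)$ consists of

- a box $B$;
- a multiset $\mu$ of at most $\Lambda$ triples $(c,\alpha,\beta)$, where $c$ is a leg and $\alpha,\beta\in B$, involving at most $2P$ distinct nodes;
- an integer $\lambda_c\in[0,\nu]$ for each leg $c$.

A *realization* of the state has, for each triple $(c,\alpha,\beta)$, a walk inside $B$ from $\alpha$ to $\beta$ that serves only customers eligible for $c$. Every customer of $B$ is served exactly once, and the walks of leg $c$ serve $\lambda_c$ customers. For each state we store a shortest realization obtainable by the following rules. A rule is applied only when its result is a state.

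1. *Single node.* If $B$ is one node, we store a realization of length zero whenever one exists. This happens exactly when $\sum_c\lambda_c$ is the number of customers at the node, and $\lambda_c>0$ only if they are eligible for $c$ and $\mu$ has a triple of leg $c$.
2. *Union.* Take realizations for two disjoint boxes whose union is a box, and add their multisets and their vectors $\lambda$.
3. *Join.* If $\beta\to\alpha'$ is a move or a wait, replace two members $(c,\alpha,\beta)$ and $(c,\alpha',\beta')$ of $\mu$ by $(c,\alpha,\beta')$. Concatenate their walks through that arc.

States are processed by increasing $|B|$ and, for equal $|B|$, by decreasing $|\mu|$.

A realized state of the root box is *accepted* if all its triples run from window 1 to window $p$ and, for each track $\tau$, all legs of $\tau$ have the same number $m_\tau\ge1$ of triples and $\sum_{c\in\tau}\lambda_c\le qm_\tau$. Its realization is then a plan. The cost of this plan is its length plus the connections to the points $a_c,a'_c$, which are determined by $\mu$. We return the cheapest such plan over all lists of tracks.

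**Lemma 9.** *The returned plan costs at most $(1+O(\varepsilon))\mathrm{OPT}$.*

*Proof.* Consider the run with the tracks of $\mathcal P$. For each box $B$ of the tree from Lemma 8, the visits of $\mathcal P$ to $B$ realize a state. We show by induction that the realization stored for this state is no longer than these visits.

For leaves this follows from rule 1. If $B$ has children $B',B''$, then each visit to $B$ is a concatenation of visits to $B'$ and $B''$ through moves and waits. So one union followed by a sequence of joins produces the state of $B$. Every intermediate multiset has at most $\Lambda$ triples and uses only nodes of $\partial B'\cup\partial B''$. It therefore defines a state, which completes the induction.

The root state of $\mathcal P$ is accepted. Hence the returned plan costs no more than $\mathcal P$. □

Lemmas 9 and 6 give a $(1+O(\varepsilon))$-approximate solution of each kernel. Lemma 5 transfers it to the subinstance. Lemma 4 and Sect. 6.1 transfer these solutions to the original instance. Running the scheme with a suitable constant fraction of $\varepsilon$ proves the following.

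**Theorem 1.** *For every $\varepsilon\in(0,1)$ and every CVRPTW-SD instance in a metric space satisfying (1), the scheme returns a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}$.*

## 7 Time Complexity Bounds

**Theorem 2.** *For every $k\ge1$ and $\varepsilon\in(0,1)$ there is a constant $\gamma=\gamma(\varepsilon,k)$ such that, in any metric space satisfying (1), the scheme runs deterministically in time*
$$O\Big(n\log n+2^{\gamma\log^{4k+5}(2q)}\log(2N)\Big),\tag{5}$$
*whatever the number of time windows.*

*Proof.* Preprocessing and forming the rings take time $O(n\log n+\log2N)$. Each of the $1/\varepsilon$ offsets gives $O(\log2N)$ subinstances with disjoint sets of customers. Consider one with $n_0$ customers.

To compute $V_0$, start with a single cluster of diameter at most $2L$. In each round, split every cluster with diameter bound $\ell$ by assigning its customers to the nearest points of a greedy $(\ell/4)$-net. The net has at most $16^k$ points, so a round takes time $O(n_0)$ and halves the diameter bound. After $O(\log2q)$ rounds there are $(2q)^{O(1)}$ clusters of diameter at most $\varepsilon/(2q)$. Take one point from each, and let $V_0$ be an $\varepsilon/(2q)$-net of these points.

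Blocks and slots are found by sorting and prefix sums, without listing individual units. The relinking in Lemma 5 involves only the $(2q)^{O(1)}$ units of the kernel. Each customer occurs in at most two removed routes that also serve other customers, and its other removed routes are stored with a multiplicity. Since $n_0\log2q=O(n_0\log 2n_0+q^2)$, all of Sect. 6.3 takes time $O(n_0\log2n_0)+(2q)^{O(1)}$.

In the dynamic program there are $\nu^{O(h)}$ boxes, $\nu^{O(P)}$ choices of at most $2P$ nodes, at most $(\Lambda+1)^{4CP^2}$ multisets on these nodes, and $\nu^{O(1)}$ vectors $\lambda$. The number of states is therefore
$$2^{O(P^2\log\nu)}=2^{O(\log^{4k+5}\nu)}.$$
Each rule uses at most two states. So all runs of the program, followed by the conversion of Lemma 6, take time $2^{O(\log^{4k+5}\nu)}$. Substituting $\nu=(2q)^{O(1)}$ and summing over the subinstances gives (5). □

**Corollary 1.** *Fix $k\ge1$ and $0<\delta<1/(4k+5)$. On instances satisfying (1) with $q\le2^{\log^\delta n}$, arbitrary demands and any number of windows, the scheme is an EPTAS. For fixed $\varepsilon$, its running time is $O(n\log n+n^{o(1)}\log2N)$.*

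*Proof.* Put $\delta'=(4k+5)\delta<1$. The exponential factor in (5) is $2^{O(\log^{\delta'}n)}$. This is $n^{o(1)}$ for fixed $\varepsilon$, and it is at most $f(\varepsilon)\,n$ for a suitable function $f$. □

**Corollary 2.** *Fix $k\ge1$ and a polynomial bound on the demands in terms of $n$. On instances satisfying (1) and this bound, with arbitrary $p$ and $q$, the scheme is a QPTAS with running time $2^{O(\log^{4k+5}n)}$.*

*Proof.* Replacing $q$ by $\min\{q,D\}$, where $D=n^{O(1)}$ is the total demand, does not change the feasible solutions. Now apply (5). □

## 8 Conclusion

In fixed dimension, the number of disjoint time windows is no obstacle to approximating the CVRPTW-SD. Up to a constant in the exponent, the only superpolynomial factor in our time bound is $2^{\log^{4k+5}(2q)}$. This gives an EPTAS for $q\le2^{\log^\delta n}$ with any fixed $\delta<1/(4k+5)$, and a QPTAS for all capacities when the demands are polynomially bounded.

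We do not know whether a polynomial time scheme exists when both $p$ and $q$ are unrestricted. Our proofs also use that the demand is splittable, that the windows are disjoint, and that travel takes no time. It remains open how far these assumptions can be weakened.
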